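\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sort}{\mathrm{sort}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}

\begin{document}

\title{Exact Cluster Recovery via Linear Programming:\\ The Price of Dropping Semidefiniteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
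\maketitle

\begin{abstract}
A semidefinite program (SDP) with one $n\times n$ matrix variable is known to achieve the exact recovery threshold in the binary stochastic and censored block models. This paper determines how large a linear program (LP) has to be to do the same. Let the average degree be of order $\log n$ and above the threshold, and let $\theta\in(0,1)$ be the bias of an edge toward agreeing with the clusters. We show the following:
(1) the smallest LP that relaxes the SDP and still recovers the clusters has $\exp\big(n^{(\log(1/\theta)+o(1))/\log\log n}\big)$ inequalities;
(2) for arbitrary LP relaxations of the maximum likelihood estimator, with any auxiliary variables, the constant $\log(1/\theta)$ cannot be lowered below $\log(1/\sin(\pi\theta/2))>0$;
(3) second-order cone programs of polynomial size fail, and so do polynomial-size SDPs whose blocks have order $n^{o(1/\log\log n)}$.
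The lower bounds are unconditional and hold on typical instances. They rest on a theorem that converts Sherali--Adams solutions into lower bounds for all LPs on a randomly relabeled copy of the same instance, with no gadget and no padding.
\end{abstract}

\section{Introduction}

The two basic models of a network with two hidden clusters can be described together. Let $n$ be even, let $\sigma^*\in\{\pm1\}^n$ encode the clusters, and let $d\le n/4$ and $\theta$ be parameters. One observes a symmetric matrix $A$ with zero diagonal whose entries above the diagonal are independent given $\sigma^*$.
\begin{itemize}
\item In the \emph{stochastic block model} (SBM), $\sum_i\sigma_i^*=0$. The entry $A_{ij}$ equals $1$ with probability $(1+\theta\sigma_i^*\sigma_j^*)d/n$ and $0$ otherwise.
\item In the \emph{censored block model} (CBM), $\sigma^*$ is unrestricted. The entry $A_{ij}$ equals $\pm\sigma_i^*\sigma_j^*$ with probability $(1\pm\theta)d/(2n)$ and $0$ otherwise.
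\end{itemize}
Thus $\theta=(a-b)/(a+b)$ for the SBM with edge probabilities $a\log n/n$ and $b\log n/n$, and $\theta=1-2\epsilon$ for the CBM with flip probability $\epsilon$. Unless stated otherwise, $\theta\in(0,1)$ is fixed.

Let $\calY_n$ be the set of matrices $\sigma\sigma^\top$ with $\sigma$ allowed by the model, and let $Y^*=\sigma^*(\sigma^*)^\top$. The maximum likelihood (ML) estimator maximizes $\ip AY$ over $\calY_n$. Its SDP relaxation maximizes the same function over
\[
\calE_n=\{Y\succeq0:\ Y_{ii}=1\text{ for all }i,\text{ and, in the SBM, }\ip{\J}{Y}=0\}.
\]
Hajek, Wu and Xu \cite{HWXa,HWXb} and Bandeira \cite{Bandeira} proved that $Y^*$ is the unique solution of the SDP with high probability if
\begin{equation}\label{eq:threshold}
\liminf_{n\to\infty}\ \frac{d\,(1-\sqrt{1-\theta^2})}{\log n}>1 .
\end{equation}
No estimator works below this threshold \cite{ABH,MNS,HWXb}. The extensions to several clusters and to unequal sizes in \cite{HWXb} make the case for SDP as a general method for community detection.

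Left open is whether the method needs the semidefinite cone. Linear and second-order cone programs are much cheaper to solve, and the dual certificates behind these results have a large spectral margin. One might therefore hope to replace $\calE_n$ by a well-chosen polytope of moderate size. We show that this is impossible, and we find the size that is required. The relevant scale is the typical distance between two vertices,
\[
L=\frac{\log n}{\log d}.
\]
\begin{itemize}
\item An explicit LP that contains $\calE_n$ and has $n^{O(k)}$ inequalities, where $k=\theta^{-(1+o(1))L}$, succeeds down to the threshold \eqref{eq:threshold} (Section~\ref{sec:lp}).
\item This value of $k$ is optimal among all LPs that contain $\calE_n$. An LP that is only required to contain $\calY_n$ still needs $k\ge(\sin\frac{\pi\theta}2)^{-(1-o(1))L}$. Similar bounds hold for SDPs with small blocks (Section~\ref{sec:converse}).
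\item Both converses come from a general statement about randomly relabeled optimization problems (Section~\ref{sec:lifting}).
\end{itemize}

\paragraph{Literature on LP relaxations}
The closest work on cluster recovery is by Del Pia, Khajavirad and Kunisky \cite{DKK}, who show that one particular LP, the metric relaxation, fails in the SBM with logarithmic degree. O'Donnell and Schramm \cite{OS} show that $e^{O(L)}$ rounds of the Sherali--Adams hierarchy approximate the maximum cut of a random graph. Charikar, Makarychev and Makarychev \cite{CMM} construct Sherali--Adams integrality gaps on sparse random graphs. These results concern specific relaxations.

The study of all LPs of a given size begins with Yannakakis \cite{Yannakakis}. Chan, Lee, Raghavendra and Steurer \cite{CLRS} and Kothari, Meka and Raghavendra \cite{KMR} reduce general LPs for constraint satisfaction to the Sherali--Adams hierarchy. Their hard instances are small instances embedded among many more variables, so they say nothing about a typical draw from a block model. Average-case bounds are known for stable set polytopes \cite{BFP} and, by Brown-Cohen and Raghavendra \cite{BCR}, for refuting random constraint satisfaction problems of arity at least three. To our knowledge, no superpolynomial lower bound for general LPs was known in either block model.

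\paragraph{Notation}
We write $\I$ and $\J$ for the identity and all-one matrices, and $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms. Let $|X|$ be the entrywise absolute value of $X$ and let $\|X\|_+=\||X|\|$. This is a submultiplicative norm with $\|X\|\le\|X\|_+\le\|X\|_F$. A nonzero entry of $A$ is called an edge. For functions on a finite set, $\E$ and $\|\cdot\|_p$ refer to the uniform measure, and a \emph{density} is a nonnegative function of mean one. The \emph{cone} of a set of functions consists of their nonnegative linear combinations. Finally, $t_-=\max\{-t,0\}$, logarithms are natural, and ``with high probability'' means with probability $1-o(1)$.

\section{An LP that achieves the recovery threshold}\label{sec:lp}

The constraint $Y\succeq0$ says that $w^\top Yw\ge0$ for all $w$. We keep only the sparse integer test vectors:
\begin{align}
\widehat Y_{\rm LP}=\arg\max_Y\ &\ip AY\nonumber\\
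\text{s.t. }\ &w^\top Yw\ge0,\quad w\in\{-n,\dots,n\}^n\text{ with at most $k$ nonzero entries},\nonumber\\
&Y_{ii}=1,\quad i\in[n],\nonumber\\
&\ip\J Y=0\quad\text{(SBM only)}.\label{eq:LP}
\end{align}
Here $Y$ is symmetric. This LP has at most $n^{3k}$ inequalities, and its feasible set contains $\calE_n$.

\begin{theorem}\label{thm:lp}
Assume \eqref{eq:threshold}. For every $c>\log(1/\theta)$ there is a constant $C$ such that the following holds with $k=\lceil Ce^{cL}\rceil$. For every $Y^*\in\calY_n$, with probability $1-n^{-\Omega(1)}$, the matrix $Y^*$ is the unique solution of \eqref{eq:LP}.
\end{theorem}

The proof starts from the diagonal dual variable of \cite{ABBS,HWXa,HWXb}. It writes the dual certificate, up to small errors, as a sum of squares of polynomials in $A$ of degree about $L/2$, and then sparsifies each square by sampling. The use of walks of this length is due to O'Donnell and Schramm \cite{OS}. Exact recovery requires in addition that every error be proportional to the distance between $Y$ and $Y^*$.

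\section{A converse for all relaxations}\label{sec:converse}

A set $\calP$ of symmetric matrices has \emph{type $(R,m)$} if
\begin{equation}\label{eq:type}
\calP=\{Y:\ (Y,V_1,\dots,V_R)\in\mathcal A\text{ for some }V_1,\dots,V_R\succeq0\},
\end{equation}
where $\mathcal A$ is an affine subspace and each $V_t$ has order at most $m$. Type $(R,1)$ means an LP with $R$ inequalities and any number of equalities and auxiliary variables. A second-order cone program of total dimension $R$ has type $(O(R),2)$. The set $\calE_n$ has type $(1,n)$.

As with the SDP, the data enter through the objective only. The set $\calP$ may depend on $n$, $d$ and $\theta$ in any way, and its coefficients are unrestricted, but it does not depend on $A$.

\begin{theorem}\label{thm:converse}
Let $\theta\in[0,1)$, $d\to\infty$ and $d=n^{o(1)}$, and let $Y^*$ be uniform on $\calY_n$. Fix $\theta_0\in(0,1)$ and $c>0$. Let $\calP$ have type $(R,m)$ with
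\begin{equation}\label{eq:size}
m\log(2mR)\le e^{cL}\log n .
\end{equation}
Suppose that either
\begin{enumerate}
\item[(i)] $\calP\supset\calE_n$ and $c<\log(1/\theta_0)$; or
\item[(ii)] $\calP\supset\calY_n$ and $c<\log\big(1/\sin\frac{\pi\theta_0}{2}\big)$.
\end{enumerate}
Then $\sup_{Y\in\calP}\ip AY>\theta_0\,nd$ with high probability. The same holds with $-A$ in place of $A$.
\end{theorem}

By Chebyshev's inequality, $\ip A{Y^*}=(\theta+o(1))nd$ with high probability. If (i) or (ii) holds with $\theta_0=\theta$, then it also holds with some $\theta_0>\theta$. In that case $Y^*$ is, with high probability, short of the optimum over $\calP$ by a constant factor.

Let $R_{\calE}$ and $R_{\calY}$ be the least $R$ for which some set of type $(R,1)$, containing $\calE_n$ and $\calY_n$ respectively, has $Y^*$ as a maximizer with probability at least $1/2$. When $d=\Theta(\log n)$ we have $L=(1+o(1))\log n/\log\log n$. Theorems~\ref{thm:lp} and~\ref{thm:converse} therefore give the main result.

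\begin{corollary}\label{cor:main}
If $d=\Theta(\log n)$ and \eqref{eq:threshold} holds, then
\[
R_{\calE}=\exp\Big(n^{\frac{\log(1/\theta)+o(1)}{\log\log n}}\Big)
\qquad\text{and}\qquad
\exp\Big(n^{\frac{\log(1/\sin(\pi\theta/2))-o(1)}{\log\log n}}\Big)\le R_{\calY}\le R_{\calE}.
\]
\end{corollary}

The constants do not depend on how far $d/\log n$ lies above the threshold. They differ by at most $\log(\pi/2)$, so their ratio tends to one as $\theta\to0$. We have not determined the exact constant for $R_{\calY}$.

The two theorems also locate the density at which LPs become efficient.

\begin{corollary}\label{cor:poly}
Assume \eqref{eq:threshold}. Then $R_{\calY}=n^{O(1)}$ if and only if $d=n^{\Omega(1)}$. If $d=\Theta(\log n)$, then every set of type $(n^{O(1)},m)$ that contains $\calY_n$ and has $Y^*$ as a maximizer with probability bounded away from zero satisfies $m\ge n^{\Omega(1/\log\log n)}$.
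\end{corollary}

\begin{remark}[Multiple clusters]
Consider the SBM with a fixed number $r$ of equal clusters and edge probabilities $a\log n/n>b\log n/n>0$, as in \cite[Section 3]{HWXb}. Condition on all but two clusters. The cluster matrix is then an affine function of $\sigma\sigma^\top$, where $\sigma$ is a bisection of the remaining $2n/r$ vertices. The preimage of a relaxation under this map is a relaxation of the binary problem, and it has the same type. Hence the lower bound on $R_{\calY}$ in Corollary~\ref{cor:main} holds for every $r$, with $\theta=(a-b)/(a+b)$.
\end{remark}

\begin{remark}[Graphs without clusters]
For $\theta=0$ the SBM is the Erd\H os--R\'enyi graph. Theorem~\ref{thm:converse} says that for every $\varepsilon>0$ there is $c>0$ such that no LP with $\exp(n^{c/\log d})$ inequalities certifies that its maximum cut contains at most a fraction $1-\varepsilon$ of the edges. The refutation of \cite{OS} is thus optimal among all LPs, up to the constant $c$.
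\end{remark}

\section{From local distributions to all LPs}\label{sec:lifting}

Let $\Gamma$ be a finite group of order $\gamma\ge2$. Every $f:\Gamma^N\to\reals$ has an orthogonal (Efron--Stein) decomposition $f=\sum_{S\subset[N]}f_S$. The component $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. For $\Gamma=\{\pm1\}$ this is the Fourier expansion.

A \emph{level-$k$ pseudo-density} is a function $\Psi=\sum_{|S|\le k}\Psi_S$ such that $\sum_{T\subset S}\Psi_T$ is a density whenever $|S|\le k$. It is the same thing as a consistent family of distributions on the sets of at most $k$ coordinates, that is, a Sherali--Adams solution. We call $\Psi$ \emph{$\delta$-sparse} if there is a family $\calF$ of subsets of $[N]$ which is closed under unions, contains every $S$ with $\Psi_S\ne0$, and satisfies
\begin{equation}\label{eq:sparse}
|\{S\in\calF:|S|=j\}|\le N^{-\delta j}\binom Nj,\qquad 1\le j\le 2N^{\delta/5}.
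\end{equation}
A \emph{relabeling} $\tau=(\pi,s)$ consists of a permutation $\pi$ of $[N]$ and a vector $s\in\Gamma^N$. It acts on functions by $(\tau f)(x)=f(y)$, where $y_{\pi(i)}=s_ix_i$.

\begin{theorem}\label{thm:lifting}
Fix $\Gamma$ and $\delta\in(0,1)$. Let $N$ be sufficiently large and $2\le k\le N^{\delta/10}$. Let $f:\Gamma^N\to[-1,1]$ satisfy $\E[\Psi f]\le-\eta<0$ for some $\delta$-sparse level-$k$ pseudo-density $\Psi$. Then, for any nonnegative functions $b_1,\dots,b_R$ and a uniformly random relabeling $\tau$,
\[
\Prob\{\tau f\text{ lies in the cone of }b_1,\dots,b_R\}\le \frac{R}{\eta}\,N^{-\delta k/12}.
\]
\end{theorem}

In the application, the $b_t$ are the slacks of the inequalities of an LP. Membership in their cone is what LP duality provides when the LP certifies a bound.

Suppose $f$ involves only $n_0$ coordinates and $N=n_0^{20}$. Then any pseudo-density on those coordinates is $\frac12$-sparse, and the theorem gives a reduction of the kind proved in \cite{KMR}. The new feature is that $f$ may involve all $N$ coordinates. Since relabeling preserves the law of a block model, the conclusion applies to typical instances.

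The proof bounds the low-degree components of a high-entropy density by hypercontractivity, as in \cite{GKKRW}. That argument alone gives a polynomially small failure probability, which cannot absorb a union bound over the $b_t$. To obtain $N^{-\Omega(k)}$ we grow a random decision tree that depends on $\pi$ and queries the offending components. Its depth is bounded by summing over its paths, in the spirit of the switching lemma \cite{Hastad}.

\section{Conclusions}

At logarithmic degree, a large semidefinite block is an essential part of the convex relaxations that recover clusters exactly. LPs reach the same threshold, but only at size $\exp(n^{\Theta(1/\log\log n)})$, and for LPs that relax the SDP the constant in the exponent is $\log(1/\theta)$. These are statements about the tightness of a fixed relaxation. They do not restrict algorithms that round a fractional solution or choose constraints after seeing the data.

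Two questions remain. The first is the exact constant for $R_{\calY}$; the sine in our bound comes only from taking signs of Gaussian variables. The second is whether the converse survives in the CBM when the LP may depend on the graph but not on its edge labels.

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:lp}: Achievability}

Fix $\delta>0$ so small that $\beta=\theta-3\delta$ is positive and $(1+\delta)\log(1/\beta)<c$. Let $u=\sigma^*/\sqrt n$ and $P=\I-uu^\top$. Let $D^*$ be the diagonal matrix with entries $d_i^*=\sum_jA_{ij}\sigma_i^*\sigma_j^*$. Put $\bar A=\theta d\,uu^\top$ in the CBM and $\bar A=\theta d\,uu^\top+\frac dn\J$ in the SBM. Let $\calB$ be the set of vertices $i$ whose degree exceeds $(1+\delta)d$ or for which $d_i^*<(\theta-\delta)d$.

\begin{lemma}\label{lmm:graph}
Assume \eqref{eq:threshold}. There are constants $\kappa\in(0,\delta)$ and $C_0$ such that, with probability $1-n^{-\Omega(1)}$:
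\begin{enumerate}
\item[(a)] every vertex $i$ has degree at most $C_0d$ and satisfies $d_i^*\ge\kappa d$;
\item[(b)] every vertex has at most $C_0$ neighbors in $\calB$;
\item[(c)] $\|A-\bar A\|\le C_0\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bound follows from the Chernoff bound, since $d=\Omega(\log n)$. Let $e^{2t}=(1+\theta)/(1-\theta)$. In both models,
\[
\E e^{-td_i^*}\le\exp\Big(\tfrac{1+\theta}2d(e^{-t}-1)+\tfrac{1-\theta}2d(e^t-1)+O(1)\Big)=\exp\big(-d(1-\sqrt{1-\theta^2})+O(1)\big).
\]
For small $\kappa$, Markov's inequality and \eqref{eq:threshold} give $\Prob\{d_i^*<\kappa d\}\le n^{-1-\Omega(1)}$. This proves (a).

For (b), fix a vertex $i$ and $j$ other vertices, where $j$ is a constant. If one of the latter is in $\calB$, then its degree or its signed degree toward the remaining $n-j-1$ vertices deviates from the mean by at least $\delta d/2$. This has probability at most $e^{-c_0d}$ for some $c_0=c_0(\delta)>0$. These $j$ events are independent of each other and of the edges at $i$. So the probability that some vertex has $j$ neighbors in $\calB$ is at most $n(2de^{-c_0d})^j$, which is below $1/n$ for a large constant $j$.

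Finally, $\|A-\E A\|=O(\sqrt d)$ with probability $1-n^{-\Omega(1)}$ whenever $d=\Omega(\log n)$. This is \cite[Theorem 5]{HWXa} for the SBM and \cite[Theorem 9]{HWXb} for the CBM. Since $\|\E A-\bar A\|\le1$, (c) follows.
\end{proof}

The next lemma says that a feasible matrix is nearly positive semidefinite, with an error proportional to its distance from $Y^*$. Its proof uses Maurey's sampling argument \cite{Pisier}.

\begin{lemma}\label{lmm:sampling}
Let $3\le k\le\sqrt n/2$ and let $Y\ne Y^*$ be feasible for \eqref{eq:LP}. Put $Z=PYP$ and $T=\tr Z$. Then $T>0$, and for every $n\times n$ matrix $G$,
\begin{equation}\label{eq:sampling}
|\ip GZ|\le17\,\|G\|_+\,T,\qquad \ip{GG^\top}{Z}\ge-\frac{64\,\|G\|_+^2}{k-2}\,T .
\end{equation}
\end{lemma}

\begin{proof}
The test vectors $e_i\pm e_j$ give $|Y_{ij}|\le1$. Hence $T=\frac1n\sum_{i,j}(1-\sigma_i^*\sigma_j^*Y_{ij})>0$.

Let $\bar Y=Z+Tuu^\top$, so that $\tr\bar Y=2T$ and $Z=P\bar YP$. Let $w$ be an integer vector with at most $k-1$ nonzero entries and $\sum_i|w_i|\le n/2$. For $o\in[n]$, the vector $w^{(o)}=w-\sigma_o^*\ip{\sigma^*}{w}e_o$ is a test vector of \eqref{eq:LP} and is orthogonal to $\sigma^*$. Since $Z\sigma^*=0$,
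\begin{equation}\label{eq:anchored}
0\le\frac1n\sum_o (w^{(o)})^\top Zw^{(o)}=w^\top Zw+\frac Tn\ip{\sigma^*}{w}^2=w^\top\bar Yw .
\end{equation}
In particular, $0\le\bar Y_{ii}\le2T$. Define
\[
a_i=\Big\lfloor\sqrt{2T/\max\{\bar Y_{ii},2T/n\}}\Big\rfloor\in[1,\sqrt n],\qquad h_i=\sqrt{2T}/a_i .
\]
Then $\bar Y_{ii}\le h_i^2\le4\max\{\bar Y_{ii},2T/n\}$, so $\|h\|^2\le16T$. Applying \eqref{eq:anchored} to $a_ie_i\pm a_je_j$ gives $|\bar Y_{ij}|\le h_ih_j$. Thus $|\ip GZ|\le h^\top|G|h+T\|G\|$, which proves the first bound.

Now let $w\in\reals^n$ be nonzero and put $q=\sum_i|w_i|h_i$. Let $\xi$ equal $q\,\mathrm{sign}(w_i)e_i/h_i$ with probability $|w_i|h_i/q$. Then $\E\xi=w$ and $\xi^\top\bar Y\xi\le q^2$. A sum of $k-1$ independent copies of $\xi$ is $q/\sqrt{2T}$ times a vector to which \eqref{eq:anchored} applies. Taking expectations,
\[
0\le(k-1)(k-2)\,w^\top\bar Yw+(k-1)q^2 .
\]
Summing over the columns $w$ of $PG$ gives $\ip{GG^\top}Z\ge-\|PG\|_+^2\|h\|^2/(k-2)$. The second bound follows because $\|P\|_+\le2$.
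\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Work on the event of Lemma~\ref{lmm:graph}. Let $Y,Z,T$ be as in Lemma~\ref{lmm:sampling}, which applies because $k=n^{o(1)}$. The implied constants below do not depend on $C$ or $Y$. Since $(D^*-A)\sigma^*=0$ and $Y_{ii}=1$,
\begin{equation}\label{eq:dual}
\ip A{Y^*-Y}=\ip{D^*-A}{Y}=\ip{D^*-A}Z .
\end{equation}
We show that the right side is positive.

{\bf Removing $\calB$ and the large eigenvalues.}
Let $\I_0$ be the coordinate projection onto the complement of $\calB$, and let $A_0=\I_0A\I_0$. The matrix $(\I-\I_0)|A|$ has row sums at most $C_0d$ and column sums at most $C_0$. Hence $\|A-A_0\|_+\le2C_0\sqrt d$, and so $\|A_0-\bar A\|=O(\sqrt d)$.

The matrix $\bar A\succeq0$ has rank one or two, and its nonzero eigenvalues are at least $\theta d$. Let $\Pi$ project onto the same number of leading eigenvectors of $A_0$. Set
\[
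\Delta=(1+\delta)d,\qquad W=A_0(\I-\Pi)/\Delta .
\]
Then $W=\I_0W\I_0$, and Weyl's inequality gives $\|W\|=O(d^{-1/2})$. The matrix $A_0\Pi-\bar A$ has rank at most four and norm $O(\sqrt d)$, so its Frobenius norm is $O(\sqrt d)$. Also $\ip{\bar A}Z=0$, because $Zu=0$ and, in the SBM, $\ip\J Z=\ip\J Y=0$. The first bound in \eqref{eq:sampling} now yields
\begin{equation}\label{eq:AtoW}
\ip AZ\le\Delta\ip WZ+O(\sqrt d)\,T .
\end{equation}
The row sums of $|A_0|$ are at most $\Delta$, and $W^j=(A_0/\Delta)^j-(A_0/\Delta)^j\Pi$. Therefore $\|W^j\|_+\le1+\sqrt2$ for all $j\ge1$.

{\bf A sum of squares.}
Let $\ell=\lceil(1+\delta)L/2\rceil$ and $X=W/\beta$, with the convention $X^0=\I_0$. We use the polynomial identity
\[
2\ell X=(2\ell-1)\I_0+X^{2\ell}-\ell(X-\I_0)^2-\sum_{j=0}^{\ell-2}(\ell-1-j)\big(X^{j+2}-X^j\big)^2 .
\]
Each matrix that is squared here is symmetric and has $\|\cdot\|_+\le5\beta^{-\ell}$. The weights of the squares sum to at most $\ell^2$. Moreover,
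\[
\|X^{2\ell}\|_+\le\sqrt n\,\|X\|^{2\ell}\le\sqrt n\;d^{-(1/2-o(1))(1+\delta)L}=o(1).
\]
Take the inner product of the identity with $Z$ and apply \eqref{eq:sampling}. With $\beta'=\beta(1-\frac1{2\ell})$,
\begin{equation}\label{eq:W}
\ip WZ\le\beta'\ip{\I_0}Z+o(T)+O(\ell\beta^{-2\ell}/k)\,T .
\end{equation}
By the choice of $\delta$ we have $\ell\beta^{-2\ell}=O(e^{cL})$, so the last term is $O(T/C)$.

{\bf The diagonal.}
Since $\Delta\beta'\le(\theta-2\delta)d$ and $\kappa<\delta$, the diagonal matrix $D'=D^*-\Delta\beta'\I_0-\kappa d\,\I$ has entries in $[0,C_0d]$. The second bound in \eqref{eq:sampling}, with $G=(D')^{1/2}$, gives $\ip{D'}Z\ge-O(d/k)T$. Together with \eqref{eq:AtoW} and \eqref{eq:W},
\[
\ip{D^*-A}Z\ge\big(\kappa-O(1/C)-o(1)\big)\,dT .
\]
This is positive when $C$ is large, and the theorem follows from \eqref{eq:dual}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lifting}: Random relabelings}

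We use the hypercontractive inequality for product spaces \cite[Chapter 10]{ODonnell} in the following form: for $p\ge2$ and every function $f$ on a power of $\Gamma$,
\begin{equation}\label{eq:hyper}
\|f\|_p^2\le\sum_S(\gamma p)^{|S|}\|f_S\|_2^2 .
\end{equation}
Put $M=N^{\delta/5}$, so that $k\le\sqrt M$, and let $\varepsilon_k=(2\gamma^2/M)^{k/2}$.

A density on $\Gamma^S$ has $L^2$ norm at most $\gamma^{|S|/2}$, and hence so does each of its components. Thus $\|\Psi_S\|_\infty\le\gamma^{|S|/2}\|\Psi_S\|_2\le\gamma^{|S|}$ and $\|\Psi\|_\infty\le(\gamma N+1)^k$. For large $N$ it follows that
\begin{equation}\label{eq:crude}
2e^{-M}\|\Psi\|_\infty\le\varepsilon_k .
\end{equation}

\begin{lemma}\label{lmm:onedensity}
If $b$ is a density on $\Gamma^N$ with $\|b\|_\infty\le e^M$, then $\E_\tau\big[(\E[\tau\Psi\cdot b])_-\big]\le7\varepsilon_k$.
\end{lemma}

\begin{proof}
A \emph{restriction} $\omega=(U,z)$ consists of a set $U\subset[N]$ and a point $z\in\Gamma^U$. Its \emph{mass} $\mu(\omega)$ is the probability that $x_U=z$ when $x$ has density $b$. Let $b^\omega$ be the conditional density of the other coordinates. Call $\omega$ \emph{rare} if $\mu(\omega)<e^{-M}\gamma^{-|U|}$.

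If $\omega$ is not rare, then $\|b^\omega\|_\infty\le e^{2M}$. Let $g=\sum_{|S|=j}b^\omega_S$ and $p=2M$. H\"older's inequality and \eqref{eq:hyper} give
$\|g\|_2^2=\E[b^\omega g]\le\|b^\omega\|_\infty^{1/p}\|g\|_p\le e\,(2\gamma M)^{j/2}\|g\|_2$. Therefore
\begin{equation}\label{eq:level}
\sum_{|S|=j}\|b^\omega_S\|_2^2\le e^2(2\gamma M)^j,\qquad j\ge1 .
\end{equation}

{\bf The decision tree.}
Fix $\pi$. Call a set $S\subset[N]\setminus U$ \emph{relevant} at $\omega=(U,z)$ if $1\le|S|\le k$ and $\pi(U\cup S)\in\calF$. Define
\[
\Phi(\omega)=\sum_{S\text{ relevant}}M^{2|S|}\|b_S^\omega\|_2^2 .
\]
Grow a tree from the empty restriction. A node $\omega$ is a \emph{bad leaf} if it is rare or $|U|\ge M$. Otherwise it is a \emph{good leaf} if $\Phi(\omega)\le1$. At every other node, choose a relevant $S$ with probability
\begin{equation}\label{eq:choice}
M^{2|S|}\|b^\omega_S\|_2^2/\Phi(\omega)\ \le\ M^{2|S|}\|b^\omega_S\|_2^2,
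\end{equation}
and let the children be all extensions of $\omega$ to $U\cup S$. Every node satisfies $\pi(U)\in\calF$ and $|U|\le2M$. The tree depends on $\pi$ and on these random choices, and it is independent of $s$.

{\bf The tree is shallow.}
We claim that, on average over $\pi$ and the choices,
\begin{equation}\label{eq:depth}
\E\Big[\sum_{\text{leaves with }|U|=j}\mu(\omega)\Big]\le M^{-j},\qquad1\le j\le2M .
\end{equation}
Fix a sequence $\omega_0,\dots,\omega_t$ of restrictions in which $\omega_0$ is empty, $\omega_i$ extends $\omega_{i-1}$ by a nonempty set $S_i$, $\sum_i|S_i|=j$, and $\omega_0,\dots,\omega_{t-1}$ are not rare. It can be a path of the tree only if $\pi(S_1\cup\dots\cup S_t)\in\calF$. By \eqref{eq:sparse}, this has probability at most $M^{-5j}$. The right side of \eqref{eq:choice} does not depend on $\pi$. So the contribution of the sequence to \eqref{eq:depth} is at most
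\[
M^{-5j}\prod_{i=1}^tM^{2|S_i|}\,\|b^{\omega_{i-1}}_{S_i}\|_2^2\,\frac{\mu(\omega_i)}{\mu(\omega_{i-1})} .
\]
Fix the sizes $|S_i|$ and sum over the sequences, starting from the last step. The ratios of masses sum to one over the values on $S_i$, and the sum over $S_i$ is bounded by \eqref{eq:level}. There are at most $2^j$ choices of $t$ and the sizes. The total is at most $(4e^2\gamma M^{-2})^j$, which proves \eqref{eq:depth}.

{\bf Decomposition over the leaves.}
Write $(\tau\Psi)(x)=\Psi'(sx)$, where $sx$ is the coordinatewise product and $\Psi'$ is $\Psi$ with its coordinates permuted. Then $\Psi'$ is a level-$k$ pseudo-density, and $\Psi'_S\ne0$ only if $\pi(S)\in\calF$. The leaves partition $\Gamma^N$, so
\[
\E[\tau\Psi\cdot b]=\sum_{\text{leaves }\omega}\mu(\omega)\Lambda_\omega,\qquad
\Lambda_\omega=\E_x\big[\Psi'(s_Uz,s_{U^c}x)\,b^\omega(x)\big],
\]
where leaves of mass zero are omitted. The numbers $\gamma^{-|U|}$ sum to one over the leaves, so the rare leaves have total mass at most $e^{-M}$. By \eqref{eq:depth}, the leaves with $|U|\ge M$ have expected mass at most $e^{-M}$. Since $|\Lambda_\omega|\le\|\Psi\|_\infty$, \eqref{eq:crude} shows that the bad leaves contribute at most $\varepsilon_k$ to the expected negative part.

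Now fix $\pi$, the tree, a good leaf $\omega=(U,z)$, and $s_U$. Only $s_{U^c}$ remains random. The function $\alpha=\Psi'(s_Uz,\cdot)$ has components $\alpha_S=\sum_{T\subset U}\Psi'_{T\cup S}(s_Uz,\cdot)$. Consequently,
\begin{equation}\label{eq:alpha}
\|\alpha_S\|_2\le(2\gamma)^{|U|}\gamma^{|S|}.
\end{equation}
Since $\calF$ is closed under unions and contains $\pi(U)$, the component $\alpha_S$ vanishes unless $S$ is empty or relevant. Thus
\[
\Lambda_\omega=\alpha_\emptyset+\sum_{S\text{ relevant}}\zeta_S,\qquad
\zeta_S=\E_x[\alpha_S(s_{U^c}x)\,b_S^\omega(x)],\qquad|\zeta_S|\le\|\alpha_S\|_2\|b^\omega_S\|_2 .
\]
As a function of $s_{U^c}$, the term $\zeta_S$ depends only on $s_S$ and has mean zero in each of these coordinates. So this is the Efron--Stein decomposition of $\Lambda_\omega$.

{\bf Case 1: $|U|>k/2$.}
By orthogonality, \eqref{eq:alpha} and $\Phi(\omega)\le1$, we have $\|\Lambda_\omega\|_2\le2(2\gamma)^{|U|}$. By \eqref{eq:depth}, these leaves contribute at most $\sum_{j>k/2}2(2\gamma/M)^j\le4\varepsilon_k$.

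{\bf Case 2: $|U|\le k/2$.}
By \eqref{eq:alpha} and $\Phi(\omega)\le1$, the sum of the $\zeta_S$ with $|S|>k/2$ has $L^2$ norm at most $(2\gamma)^{k/2}(\gamma/M)^{k/2}=\varepsilon_k$.

If $|S|\le k/2$, then $\sum_{S'\subset S}\alpha_{S'}$ is a restriction of the marginal of $\Psi'$ on $U\cup S$. It is therefore nonnegative, and its mean is $\alpha_\emptyset\in[0,\gamma^{k/2}]$. Hence $\|\alpha_S\|_2\le\gamma^{|S|/2}\alpha_\emptyset$. The remaining part of $\Lambda_\omega$ can thus be written as $\alpha_\emptyset(1+Q)$, where, by \eqref{eq:hyper},
\[
\|Q\|_k^2\le\sum_{S\text{ relevant}}(\gamma^2k)^{|S|}\|b^\omega_S\|_2^2\le\frac{\gamma^2k}{M^2}\,\Phi(\omega)\le\frac1M .
\]
Since $(1+Q)_-\le|Q|^k$, the expected negative part of $\alpha_\emptyset(1+Q)$ is at most $(\gamma/M)^{k/2}\le\varepsilon_k$. These leaves have total mass at most one, so they contribute at most $2\varepsilon_k$. Adding the three contributions proves the lemma.
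\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
We may assume that each $b_t$ is a density. Suppose that $\tau f=\sum_ta_tb_t$ with $a_t\ge0$. Since $f\le1$, we have $a_t\le1/\|b_t\|_\infty$. Therefore
\[
\eta\le-\E[\tau\Psi\cdot\tau f]\le\sum_{t=1}^R\frac{(\E[\tau\Psi\cdot b_t])_-}{\|b_t\|_\infty}.
\]
The last sum is defined for every $\tau$, and each of its terms has expectation at most $7\varepsilon_k$. This follows from Lemma~\ref{lmm:onedensity} if $1\le\|b_t\|_\infty\le e^M$, and from \eqref{eq:crude} otherwise. Markov's inequality bounds the probability in question by $7R\varepsilon_k/\eta$. Finally, $7\varepsilon_k\le N^{-\delta k/12}$ for large $N$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:converse}: The converse}

The proof has three parts. We first parametrize a subset of $\calP$ by $\Gamma^N$, in such a way that relabelings correspond to permutations of the vertices. We then construct a sparse pseudo-density of large objective value. Finally we apply duality and Theorem~\ref{thm:lifting}. The signs of the entries of $A$ play no role, so the argument also covers $-A$.

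\paragraph{Parameters}
Choose $\rho\in(0,1)$ with $c<\log(1/\rho)$, such that $\rho>\theta_0$ in case (i) and $\frac2\pi\arcsin\rho>\theta_0$ in case (ii). Choose $\delta>0$ and $c'$ with $c<c'<(1-3\delta)\log(1/\rho)$. Set
\[
\ell=\lfloor(1-3\delta)L\rfloor,\qquad\ell'=(1-2\delta)L,\qquad k=\lfloor e^{c'L}\rfloor .
\]
The assumptions on $d$ give $L\to\infty$ and $L=o(\log n)$. Hence $k\to\infty$ and $k=n^{o(1)}$.

\begin{lemma}\label{lmm:rounding}
There are a constant $\theta_1>\theta_0$, a finite group $\Gamma$ of orthogonal $\nu\times\nu$ matrices of even order $\gamma$, a unit vector $v$ with $\sum_{h\in\Gamma}hv=0$, and a map $\phi:\reals^\nu\to\Gamma$ with the following properties. If $X,X'$ are jointly Gaussian, each is standard, and $\E[X(X')^\top]=\rho O$ with $O$ orthogonal, then $\phi(X)$ is uniform on $\Gamma$ and
\[
\E\ip{\phi(X)v}{O\phi(X')v}\ge\theta_1 .
\]
In case (ii) one can take $\nu=1$.
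\end{lemma}

\begin{proof}
In case (ii), take $\Gamma=\{\pm1\}$, $v=1$ and $\phi=\mathrm{sign}$. The expectation equals $\frac2\pi\arcsin\rho$.

In case (i), let $\Gamma$ be the group of permutation matrices. Let $\sort(X)$ be the increasing rearrangement of $X$, and define $\phi$ by $X=\phi(X)\sort(X)$. Let $v$ be the unit vector in the direction of $\E\,\sort(X)$. Its coordinates sum to zero, so $\sum_hhv=0$.

The empirical distribution of $\nu$ independent standard normals converges to the normal law in mean square in the Wasserstein distance $W_2$ (see \cite{BL}). For two independent samples, the distance between their empirical distributions is $\|\sort(X)-\sort(\tilde X)\|/\sqrt\nu$. Hence the total variance of $\sort(X)/\sqrt\nu$ tends to zero, and the norm of its mean tends to one. It follows that
\[
\xi_\nu^2:=\E\|\phi(X)v-X/\sqrt\nu\|^2=\E\|v-\sort(X)/\sqrt\nu\|^2\to0 .
\]
Since $\E\ip X{OX'}=\rho\nu$, the expectation in the lemma is at least $\rho-2\xi_\nu$. Take $\nu$ to be a large constant.
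\end{proof}

\paragraph{Folding the vertex set}
Let $N=\lfloor n/\gamma\rfloor$ and identify the first $\gamma N$ vertices with $[N]\times\Gamma$. We call $\{i\}\times\Gamma$ the $i$th \emph{cell}. For $z\in\Gamma^N$, assign the unit vector $hz_iv$ to the vertex $(i,h)$. The number of leftover vertices is even; assign $v$ to half of them and $-v$ to the others. Let $Y(z)$ be the Gram matrix of these $n$ vectors. They sum to zero, so $Y(z)\in\calE_n$, and $Y(z)\in\calY_n$ if $\nu=1$. In both cases $Y(z)\in\calP$. Define
\[
f_A(z)=\frac{\theta_0nd-\ip A{Y(z)}}{3nd}.
\]
For $\tau=(\pi,s)$ we have $\tau f_A=f_{A'}$, where $A'$ is obtained by renaming the vertex $(\pi(i),h)$ as $(i,hs_i)$. The law of $A$ is invariant under permutations of the vertices. Therefore
\begin{equation}\label{eq:invariance}
\tau f_A\text{ and }f_A\text{ have the same law for every }\tau .
\end{equation}

\begin{lemma}\label{lmm:cells}
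With high probability, $A$ has $(1+o(1))nd/2$ edges and there is a graph $F$ on $[N]$ such that:
\begin{enumerate}
\item[(a)] $F$ has $(1-o(1))nd/2$ edges, and cells adjacent in $F$ are joined by exactly one edge of $A$;
\item[(b)] $F$ has maximum degree $O(d)$ and no cycle of length at most $\ell$;
\item[(c)] every subgraph of $F$ with $j\le n^\delta$ vertices has at most $j+j/\ell'$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of edges of $A$ is concentrated by Chebyshev's inequality. Join two cells if $A$ has an edge between them. Given $\sigma^*$, these events are independent and have probability at most $d_1/N$, where $d_1=2\gamma d$.

In expectation, $O(d^2)=o(nd)$ edges of $A$ lie inside a cell, touch a leftover vertex, or share their pair of cells with another edge. By the Chernoff bound and $d\to\infty$, the expected number of edges of the cell graph with an endpoint of degree above $3d_1$ is $o(nd)$. The expected number of its cycles of length at most $\ell$ is at most $2d_1^\ell=n^{1-3\delta+o(1)}$. Delete the pairs of cells joined more than once, the edges at cells of degree above $3d_1$, and one edge of each short cycle. Markov's inequality gives (a) and (b).

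For (c), let $t\ge1$ and $j\le\min\{\ell't,n^\delta\}$. The expected number of subgraphs of the cell graph with $j$ vertices and $j+t$ edges is at most
\[
\Big(\frac{eN}j\Big)^j\Big(\frac{ejd_1}{N}\Big)^{j+t}=(e^2d_1)^j\Big(\frac{ejd_1}N\Big)^t\le n^{(1-2\delta+o(1))t}\,n^{(\delta-1+o(1))t}\le n^{-\delta t/2}.
\]
The sum over all such $j$ and $t$ tends to zero.
\end{proof}

\paragraph{A locally positive definite kernel}
Fix $A$ and $F$ as in Lemma~\ref{lmm:cells}. Suppose the edge $ij$ of $F$ comes from the entry $y=\pm1$ of $A$ between $(i,h)$ and $(j,h')$. Put $O_{ij}=y\,h^\top h'$, so that $O_{ji}=O_{ij}^\top$. This edge contributes $2\ip{z_iv}{O_{ij}z_jv}$ to $\ip A{Y(z)}$.

For a path $p$ in $F$, let $O_p$ be the ordered product of these matrices along $p$, and let $|p|$ be its length. Define a symmetric matrix $K$ with $\nu\times\nu$ blocks by
\begin{equation}\label{eq:kernel}
K_{ij}=\sum_{p:\ i\to j,\ |p|<\ell}\rho^{|p|}O_p .
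\end{equation}
Then $K_{ii}=\I$. By Lemma~\ref{lmm:cells}(b), $K_{ij}=\rho O_{ij}$ on the edges of $F$.

Rounding a truncated, exponentially decaying kernel to obtain local distributions is the idea of \cite{CMM}. The sharp constant requires positivity on sets of size nearly $\rho^{-L}$. We obtain it from a truncated version of Bass's computation for the Ihara zeta function \cite{Bass}.

\begin{lemma}\label{lmm:kernel}
For large $n$ and every $S\subset[N]$ with $|S|\le k$, the matrix $(K_{ij})_{i,j\in S}$ is positive definite.
\end{lemma}

\begin{proof}
{\bf Closing up $S$.}
Start from the graph $H$ with vertex set $S$ and no edges. Suppose some path of $F$ of length at most $\ell$ joins two vertices of $H$ and is not contained in $H$. Then it has a subpath whose ends are in $H$ and whose edges and inner vertices are not. Add this subpath to $H$ and repeat.

After $t$ steps, $H$ has at most $|S|+t(\ell-1)$ vertices, and its number of edges minus its number of vertices is $t-|S|$. As long as $H$ has at most $n^\delta$ vertices, Lemma~\ref{lmm:cells}(c) gives
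\[
t-|S|\le(|S|+t\ell)/\ell'\le|S|+(1-\delta)t .
\]
Since $k\ell=n^{o(1)}$, the process stops after $t\le2|S|/\delta$ steps. The final $H$ has at most $2\ell k/\delta$ vertices, and it contains every path of length at most $\ell$ between two of them.

Apply the same construction to a pair of vertices. The resulting graph has a cycle space of dimension at most $4/\delta$. Two paths with the same ends differ by an element of this space. So any two vertices of $F$ are joined by at most $2^{4/\delta}$ paths of length at most $\ell$.

{\bf A determinant identity.}
Let $e,e'$ range over the directed edges of $H$, and let $\bar e$ be the reversal of $e$. Define block matrices by
\begin{align*}
(C_1)_{i,e}&=\I\cdot\mathbf 1\{e\text{ starts at }i\},&(C_2)_{e,j}&=O_e\,\mathbf 1\{e\text{ ends at }j\},\\
\Sigma_{e,e'}&=O_e\,\mathbf 1\{e'=\bar e\},&B&=C_2C_1-\Sigma .
\end{align*}
Thus $B$ is the nonbacktracking matrix of $H$ with weights $O_e$. By Lemma~\ref{lmm:cells}(b), nonbacktracking walks of length at most $\ell$ are paths. Hence the restriction of $K$ to the vertices of $H$ is $K(\rho)$, where
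\[
K(x)=\I+C_1\,q_x(B)\,C_2,\qquad q_x(B)=\sum_{j=1}^{\ell-1}x^jB^{j-1}.
\]
We have $\det K(x)=\det\big(\I+q_x(B)(B+\Sigma)\big)$. Since $(\I-xB)q_x(B)=x\I-x^\ell B^{\ell-1}$,
\begin{equation}\label{eq:bass}
(\I-xB)\big(\I+q_x(B)(B+\Sigma)\big)=\I+x\Sigma-x^\ell\big(B^\ell+B^{\ell-1}\Sigma\big).
\end{equation}
Measure a block matrix by the largest sum, along a block row, of the spectral norms of the blocks. This is an operator norm in which $\Sigma$ has norm at most one. The norms of $B^\ell$ and $B^{\ell-1}$ are bounded by the number of paths of length at most $\ell$ from a vertex of $H$, which is at most $2^{4/\delta}\cdot2\ell k/\delta$. The choice of $c'$ gives $\rho^\ell\ell k\to0$.

So for $0\le x\le\rho$, the right side of \eqref{eq:bass} is within $\rho+o(1)<1$ of $\I$, and it is invertible. Therefore $K(x)$ is nonsingular on $[0,\rho]$. It is symmetric and continuous in $x$, and $K(0)=\I$. Hence $K(\rho)$ is positive definite.
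\end{proof}

\begin{lemma}\label{lmm:pseudo}
For large $n$ there is a $\delta$-sparse level-$k$ pseudo-density $\Psi$ on $\Gamma^N$ such that $\E[\Psi f_A]\le-(\theta_1-\theta_0)/4$.
\end{lemma}

\begin{proof}
For $|S|\le k$, let $(X_i)_{i\in S}$ be centered Gaussian with covariance $(K_{ij})_{i,j\in S}$, and put $z_i=\phi(X_i)$. These laws are consistent under marginalization, so they define a level-$k$ pseudo-density $\Psi$. By Lemma~\ref{lmm:rounding}, each edge of $F$ contributes at least $2\theta_1$ to $\E[\Psi(z)\ip A{Y(z)}]$. Each of the other $o(nd)$ edges of $A$ contributes at least $-2$. This proves the bound on $\E[\Psi f_A]$.

Call two distinct cells \emph{close} if their distance in $F$ is less than $\ell$. By Lemma~\ref{lmm:cells}(b), each cell is close to at most $n_1=n^{1-3\delta+o(1)}$ others. Let $\calF$ consist of the sets in which every element is close to another element. This family is closed under unions. If $S\notin\calF$, then by \eqref{eq:kernel} some $X_i$ with $i\in S$ is independent of the rest. The density of $z_S$ then does not depend on $z_i$, and so $\Psi_S=0$.

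It remains to check \eqref{eq:sparse}. A graph on $j$ vertices without isolated vertices has a dominating set of size at most $j/2$, namely the smaller color class of a spanning forest. Draw $j$ distinct cells at random. Take a union bound over the positions of the dominating set, and expose those cells first. Each of the other cells must be close to one of them, which has conditional probability at most $jn_1/N$. For $j\le2N^{\delta/5}$, the probability that the set is in $\calF$ is therefore at most
\[
2^j(jn_1/N)^{j/2}\le N^{-(7\delta/5-o(1))j}\le N^{-\delta j}.\qedhere
\]
\end{proof}

\paragraph{Duality}
For $m=1$ the next lemma follows from the factorization argument of \cite{Yannakakis}. For general $m$ we use its conic version \cite{GPT} and a rescaling similar to that of \cite{BDP}.

\begin{lemma}\label{lmm:duality}
Let $\eta\in(0,1)$. There are $R'\le4R(6m^2R/\eta)^m$ nonnegative functions on $\Gamma^N$, not depending on $A$, whose cone contains $f_A+\eta$ whenever $\sup_{Y\in\calP}\ip AY\le\theta_0nd$ and $f_A\le1$.
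\end{lemma}

\begin{proof}
Replace the product of semidefinite cones in \eqref{eq:type} by its smallest face that contains all feasible $(V_1,\dots,V_R)$. This face is again a product of semidefinite cones of order at most $m$, and the system is now strictly feasible. For each $z$, fix matrices $V_t(z)$ witnessing $Y(z)\in\calP$. If $\sup_{Y\in\calP}\ip AY\le\theta_0nd$, conic duality provides $a_0\ge0$ and $U_t\succeq0$ such that
\begin{equation}\label{eq:factor}
f_A(z)=a_0+\sum_{t=1}^R\ip{U_t}{V_t(z)}\qquad\text{for all }z .
\end{equation}

Restrict the $t$th block to the range of $\sum_zV_t(z)$. Take a matrix of largest determinant in the convex hull of the $V_t(z)$, and change basis so that it equals $\I$. These operations do not depend on $A$. First-order optimality gives $\tr V_t(z)\le m$ for all $z$. Since $\I$ lies in the convex hull, \eqref{eq:factor} gives $\tr U_t\le\max_zf_A(z)\le1$.

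Let $\epsilon=\eta/(2m^2R)$, and for each block take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^m$ points. Our functions are the constant $1$, the functions $m-\tr V_t$, and the functions $w^\top V_tw$, where $w$ is a point of the net or one of the vectors $e_i$ and $e_i\pm e_j$.

Let $w$ be a unit vector and $\hat w$ the nearest point of the net. The matrix $E=ww^\top-\hat w\hat w^\top+2\epsilon m\I$ is diagonally dominant with nonnegative diagonal. It is thus a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Hence
\[
w^\top V_tw+2\epsilon m^2=\hat w^\top V_t\hat w+\ip E{V_t}+2\epsilon m\,(m-\tr V_t)
\]
lies in the cone. Apply this to the eigenvectors of the $U_t$ in \eqref{eq:factor}. The total constant added is $2\epsilon m^2\sum_t\tr U_t\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\eta=(\theta_1-\theta_0)/8$, and let $\mathcal C$ be the cone of Lemma~\ref{lmm:duality}. Call $A$ \emph{typical} if it satisfies Lemma~\ref{lmm:cells}. For typical $A$ we have $|f_A|\le2/3+o(1)$, so $f_A+\eta$ takes values in $[-1,1]$. By Lemma~\ref{lmm:pseudo}, $\E[\Psi\cdot(f_A+\eta)]\le-\eta$ for a $\delta$-sparse level-$k$ pseudo-density $\Psi$. Also $2\le k\le N^{\delta/10}$ for large $n$.

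Let $\tau$ be a uniform relabeling independent of $A$. We use Lemma~\ref{lmm:duality}, then \eqref{eq:invariance}, and then Theorem~\ref{thm:lifting} conditionally on a typical $A$:
\begin{align*}
\Prob\Big\{\sup_{Y\in\calP}\ip AY\le\theta_0nd\Big\}
&\le\Prob\{f_A+\eta\in\mathcal C\}+o(1)\\
&=\Prob\{\tau(f_A+\eta)\in\mathcal C\}+o(1)
\le\frac{R'}\eta N^{-\delta k/12}+o(1).
\end{align*}
By \eqref{eq:size}, $\log R'=O(e^{cL}\log n)$. This is $o(k\log N)$ because $c<c'$ and $L\to\infty$. So the right side tends to zero.
\end{proof}

\end{document}
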